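# Exact adaptive efficiency for focused parameters in additive partially linear models with log-concave errors

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how precisely a linear focused parameter can be estimated in an additive partially linear model whose error density is log-concave and may have infinite Fisher information. We assume additive components of known Hölder smoothness $r>1$, a design density bounded above and below, and bounded linear covariates with a smooth additive conditional mean and a constant conditional covariance. The efficiency bound is the inverse of a least favourable predictive Fisher information. A single estimator attains it, leading constant included, uniformly over log-concave errors with bounded mean and with variance in a fixed range. The comparison is with the best estimator that knows the error density, under truncated quadratic loss, and allows a vanishing relative change in the sample size and the Hölder radius. The estimator is asymptotically normal even for exponential or uniform errors, so focused model selection and averaging extend to these cases. It is randomized and is not computationally practical.

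Key words: Adaptive estimation; Focused information criterion; Log-concave density; Nonregular model; Semiparametric efficiency.

Running headline: Exact efficiency with log-concave errors

## 1 Introduction

The focused information criterion (FIC) and frequentist model averaging (FMA) of Claeskens & Hjort (2003) and Hjort & Claeskens (2003) start from an efficient, asymptotically normal estimator. For the additive partially linear model with an unknown error distribution, Xu et al. (2014) used weighted composite quantile regression (WCQR) in this role. They conjectured that good weights bring it close to maximum likelihood, and left the theory open. Behind their conjecture lies a more basic question: how much precision on a focused parameter is lost by not knowing the error distribution?

For a fixed error density with finite Fisher information, the classical answer is that nothing is lost to first order. See Stone (1975) and Bickel (1982) for parametric models, and Cuzick (1992) and Yu et al. (2011) for partially linear ones. Feng et al. (2024) showed that a convex loss, such as that of WCQR, can be fully efficient exactly when the density is log-concave. However, the log-concave class also contains the exponential, uniform and triangular densities, whose Fisher information is infinite. For them the classical variance bound is zero and says nothing about the attainable precision.

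Recent work treats such densities in parametric models. For symmetric log-concave errors, Compton & Valiant (2025) attained the known-density rate for location up to logarithms, and Wang & Gao (2026) attained it up to constants. Compton & Schramm (2026) obtained the rate in linear regression up to logarithms. None of these results identifies the leading constant, which is what a statement about efficiency requires. Moreover, efficient parametric estimators have nonnormal limits when the density jumps (Ibragimov & Has'minskii, 1981).

This paper gives the leading constant in the additive partially linear model, under Conditions 1–3 below. It makes two contributions.

1. We prove an information bound that is meaningful for every log-concave error density and applies to estimators that know the density.
2. We construct one asymptotically normal estimator that attains the bound without this knowledge, uniformly in the density and with no symmetry assumption.

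Efficiency is understood up to a vanishing relative change in the sample size and in the radius of the Hölder ball. For most sample sizes and radii no change is needed. The estimator settles what is statistically possible. It is not a WCQR estimator, and it involves an exhaustive search.

The closest work with a nonparametric component that we know of is Reiß & Selk (2017), on linear functionals of a regression function with one-sided errors. They found the rate $n^{-(r+1/2)/(r+1)}$ for $r\le1$. In the associated Poisson model they obtained minimum variance unbiased estimators and a self-normalized normal limit. Their methods rely on the known form of the error density at its boundary.

Section 2 gives the conditions and defines the information bound. Section 3 presents the results and the estimator, and Section 4 discusses their limits. The Appendix contains the proofs.

## 2 Notations and Conditions

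We observe independent copies of $(Y,X,Z)$, with $X\in[0,1]^m$ and $Z\in\mathbb R^p$, from the model

$$Y_i=f(X_i)+Z_i^T\beta+\varepsilon_i,\qquad f(x)=\sum_{j=1}^m f_j(x_j),\qquad i=1,\dots,n. \tag{1}$$

The error has density $g$ and is independent of $(X,Z)$. The intercept is part of $f$.

Fix $A>1$ and $r=r_0+r_1>1$, with $r_0$ an integer and $0<r_1\le 1$. Let $\|u\|_r$ be the largest of the supremum norms of $u,\dots,u^{(r_0)}$ and the $r_1$-Hölder constant of $u^{(r_0)}$. Let $\mathcal F(R)$ consist of the additive functions with $\max_j\|f_j\|_r\le R$. Finally, let $\mathcal P$ be a given nonempty family of laws on $[0,1]^m$ with densities between $1/A$ and $A$. It may contain one such law or all of them.

**Condition 1:** For some $R\in[1/A,A]$, the triple $(\beta,f,P_X)$ lies in $\Theta(R)=\{\|\beta\|\le A\}\times\mathcal F(R)\times\mathcal P$.

**Condition 2:** $\|Z\|\le A$, and each coordinate of $\Gamma(x)=E(Z\mid X=x)$ lies in $\mathcal F(A)$. The vector $U=Z-\Gamma(X)$ has a constant conditional covariance $\operatorname{var}(U\mid X)=\Sigma$, with eigenvalues at least $1/A$.

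**Condition 3:** $g$ lies in the class $\mathcal G$ of log-concave densities with mean in $[-A,A]$ and standard deviation in $[1/A,A]$.

Constants in $\lesssim$ and $\asymp$ depend only on $(m,p,r,A)$. Unless $g$ is said to be fixed, all limits are uniform under these conditions, so every unknown may vary with $n$. Put

$$\eta=1/\log n,\qquad n'=\lfloor(1-8\eta)n\rfloor,\qquad \vartheta=n^{-1/\{200(2r+1)\}}.$$

For a density $q$, write $q_t=q(\cdot-t)$. Its Fisher information is $I(q)=\int q'^2/q$, taken to be infinite if $q$ is not absolutely continuous. Let $H^2(q,\tilde q)=\int(\sqrt q-\sqrt{\tilde q})^2$ and $\varphi(t)=H^2(g,g_t)$. Define $h=h_n(g)$ and $J$ by

$$n\varphi(h)=h^{-1/r}=J. \tag{2}$$

One may think of $h$ as the accuracy with which $f$ can be estimated, and of $J$ as the corresponding number of knots.

To define the bound, draw $(f,P_X)$ from a prior $\pi$ on $\mathcal F(R)\times\mathcal P$. Then draw $X_i$ and $V_i=f(X_i)+\varepsilon_i$ independently for $i\le n$. Let $\mathcal D_n=(X_1,\dots,X_n,V_2,\dots,V_n)$, and let $N$ be an independent variable with density $e^{-|x|}/2$. The *least favourable predictive information* is

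$$\mathcal I_n(g,R)=\mathcal I_n^0(g,R),\qquad \mathcal I_n^\sigma(g,R)=\inf_\pi E\,I(V_1+\sigma N\mid\mathcal D_n), \tag{3}$$

where $I(\cdot\mid\mathcal D_n)$ is the Fisher information of the conditional density. This quantity is nondecreasing in $n$ and nonincreasing in $R$.

## 3 Efficient estimation of a focused parameter

The first result shows that (3) is finite even when $I(g)$ is not, and that slight smoothing costs nothing to first order.

LEMMA 1. *Let $g\in\mathcal G$, $n/2\le k\le2n$ and $R\in[1/(2A),2A]$, and let $n$ be large.*

*(a) For $0\le\sigma\le h$, we have $\mathcal I_k^\sigma(g,R)\asymp\varphi(h)/h^2$.*

*(b) For $0<\sigma\le\vartheta^{1/2}h$, we have $\mathcal I_k(g,R+\eta)\le\{1+o(1)\}\mathcal I_k^\sigma(g,R)$.*

*(c) If $g$ is fixed and $\varphi(t)/t^2$ is slowly varying at zero, then $\mathcal I_k(g,R)\sim4\varphi(h)/h^2$.*

Let the focused parameter be $\mu=\mathbf c^T\beta$ with $\mathbf c\neq0$. For an estimator $\tilde\beta$, put

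$$e(\tilde\beta)=\mathbf c^T(\tilde\beta-\beta)/(\mathbf c^T\Sigma^{-1}\mathbf c)^{1/2}.$$

An *oracle* is any estimator, possibly randomized, that may use $g$, $R$ and the conditional law of $Z$ given $X$.

THEOREM 1. *Under Conditions 2 and 3, for $R\in[1/A,2A]$ and each $M\ge1$,*

$$\inf_{\text{oracles }\tilde\beta}\ \sup_{\Theta(R)}E\min\{M,\ n\mathcal I_n(g,R-\eta)\,e(\tilde\beta)^2\}\ge(1-1/M)^2-o(1). \tag{4}$$

Our main result is that this bound can be reached without any of the oracle's knowledge.

THEOREM 2. *There are statistics $(\hat\beta,\hat\tau,\hat\Sigma)$, computed from the data, $(r,A,\mathcal P)$ and auxiliary random numbers, with the following properties under Conditions 1–3.*

*(a) $\hat\Sigma-\Sigma=o_p(1)$. There is a $\sigma$-field $\mathcal W$, for which $\hat\tau$ is measurable, such that the conditional law of $\Sigma^{1/2}(\hat\beta-\beta)/\hat\tau$ given $\mathcal W$ converges weakly in probability to $N(0,\mathbf I_p)$.*

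*(b) $n\mathcal I_{n'}(g,R+2\eta)\,\hat\tau^2\le1+o_p(1)$. Consequently, for each $M\geq 1$,*

$$\sup_{g\in\mathcal G}\ \sup_{\Theta(R)}E\min\{M,\ n\mathcal I_{n'}(g,R+2\eta)\,e(\hat\beta)^2\}\le1+o(1). \tag{5}$$

The two theorems match in the following sense.

COROLLARY 1. *Assume Conditions 1–3.*

*(a) Under the loss in (5), every oracle based on $n'$ observations has maximal risk at least $(1-1/M)^2-o(1)$ over $\Theta(R+4\eta)$.*

*(b) Let $(n,R)$ be uniformly distributed on $\{\bar n,\dots,2\bar n\}\times[1/A,A]$. As $\bar n\to\infty$, the ratio $\mathcal I_n(g,R-\eta)/\mathcal I_{n'}(g,R+2\eta)$ tends to one in probability, uniformly in $g$.*

Letting $M\to\infty$, part (a) says that $\hat\beta$ does as well as the best oracle with $(1-o(1))n$ observations on a ball of radius $R+o(1)$. Part (b) says that, for all but a vanishing fraction of the pairs $(n,R)$, it matches the oracle at the same $n$ and $R$.

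### 3.1 Rationale behind the bound

The score for $\beta$ cannot use $\varepsilon_i$, because $f(X_i)$ is unknown. It can use only the position of $V_i$ in its predictive distribution given the other observations. That distribution is $g$ blurred at scale $h$, and the blurring removes any jump of $g$. The infimum in (3) selects the hardest blurring, in the spirit of Huber (1964). Three cases illustrate the result.

* If $I(g)<\infty$, then $4\varphi(t)/t^2\to I(g)$. Lemma 1(c) returns the classical bound $\Sigma^{-1}/\{nI(g)\}$.
* If $g(x)=xe^{-x}$ on $x>0$, then $4\varphi(t)/t^2\sim\log(1/t)$. Hence $n\mathcal I_n\sim\{r/(2r+1)\}\,n\log n$. The parametric value is $\frac12n\log n$ (Woodroofe, 1972), so the unknown $f$ reduces the information by the factor $2r/(2r+1)$, even when $Z$ is independent of $X$.
* For exponential or uniform errors, $\varphi(t)\asymp t$ and $n\mathcal I_n\asymp n^{(2r+1)/(r+1)}$.

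Whenever $I(g)=\infty$, we have $\varphi(t)/t^2\to\infty$. Any estimator with a nondegenerate root-$n$ limit, including WCQR with fixed quantile levels, then has relative efficiency zero.

### 3.2 Construction of the estimator

Let $\mathbf P$ be the orthogonal projection onto the additive splines of degree $r_0+1$ with $\lceil\sqrt n\rceil$ equally spaced knots, evaluated on the sample in use. Let $\mathbf Z$ have rows $Z_i^T$, and put $\mathbf Z^*=(\mathbf I-\mathbf P)\mathbf Z$.

*Step 1.* From $\lfloor\eta n\rfloor$ observations, compute the quantile-based pilot estimates $b$ of $\beta$ and $\hat h$ of $h$ given in Lemma A.4. Set $\sigma=\vartheta\hat h$.

*Step 2.* Divide the other observations into $K=\lceil\log n\rceil$ folds of equal size $n_1$, discarding fewer than $K$ of them. With independent copies $N_i$ of $N$, put

$$V_i^b=Y_i-Z_i^Tb,\qquad W_i=V_i^b+\sigma N_i,\qquad S_i=\operatorname{sign}(N_i).$$

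*Step 3.* For each fold $k$, use the triples $(X_i,V_i^b,N_i)$ of the other folds to learn a function $\theta_k(x,w)\in[-1,1]$ with a large *gain*

$$\mathcal V(\theta_k)=E\{2S\theta_k(X,W)-\theta_k(X,W)^2\},$$

where the expectation is over a new observation. Lemma A.6 gives the procedure. Let $\boldsymbol\theta$ have entries $\theta_k(X_i,W_i)$ for $i$ in fold $k$, and put $\boldsymbol\theta^*=(\mathbf I-\mathbf P)\boldsymbol\theta$.

*Step 4.* With $\mathbf S=(S_i)$, define

$$\hat\Sigma=\frac{\mathbf Z^{*T}\mathbf Z^*}{Kn_1},\qquad \hat\beta=b+\sigma\,\frac{\hat\Sigma^{-1}\mathbf Z^{*T}\boldsymbol\theta}{\mathbf S^T\boldsymbol\theta},\qquad \hat\tau=\sigma\,\frac{\|\boldsymbol\theta^*\|}{\mathbf S^T\boldsymbol\theta}. \tag{6}$$

Arbitrary values may be used on the event, of vanishing probability, where a step is undefined.

Predicting the sign of the added noise is a form of denoising score matching (Vincent, 2011), and the use of folds goes back to Schick (1986). The difficulty is in Step 3. The minimax squared Hellinger error for estimating $g$ is of order $n^{-4/5}$ (Kim & Samworth, 2016), which for large $r$ exceeds the relevant scale $\varphi(h)$. We therefore do not estimate $g$. Instead, we map the residuals approximately into one of finitely many known location families, repair the remaining discrepancy by random edits of the sample, and choose among the resulting scores by validation.

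### 3.3 Focused information criterion and model averaging

Write $\beta=(\beta_f^T,\beta_u^T)^T$, where every submodel contains $\beta_f$. Let $\Pi_{\mathcal S}$ select the coordinates of submodel $\mathcal S$, and put $\mathbf H_{\mathcal S}=\Pi_{\mathcal S}^T(\Pi_{\mathcal S}\Sigma\Pi_{\mathcal S}^T)^{-1}\Pi_{\mathcal S}$. Define $\hat{\mathbf H}_{\mathcal S}$ in the same way from $\hat\Sigma$, and set

$$\hat\mu_{\mathcal S}=\mathbf c^T\hat{\mathbf H}_{\mathcal S}\hat\Sigma\hat\beta,\qquad \hat\delta=\hat\beta_u/\hat\tau,\qquad \hat\mu=\sum_{\mathcal S}w(\mathcal S\mid\hat\delta)\,\hat\mu_{\mathcal S}.$$

The weights are nonnegative, sum to one and are continuous almost everywhere. Local misspecification is now measured on the scale $\hat\tau$, which replaces $n^{-1/2}$.

COROLLARY 2. *Under Conditions 1–3, the interval $\mathbf c^T\hat\beta\pm z_{\alpha/2}\hat\tau(\mathbf c^T\hat\Sigma^{-1}\mathbf c)^{1/2}$ has coverage tending uniformly to $1-\alpha$. If also $\Sigma$ is fixed and $\beta_u/\hat\tau\xrightarrow{d}\delta$, then*

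$$(\hat\mu-\mu)/\hat\tau\xrightarrow{d}\mathbf c^T\mathbf G+\mathbf c^T\Big\{\sum_{\mathcal S}w(\mathcal S\mid\Delta)\mathbf H_{\mathcal S}\Sigma-\mathbf I\Big\}\begin{pmatrix}0\\ \Delta\end{pmatrix},$$

*where $\mathbf G\sim N(0,\Sigma^{-1})$ is independent of $\delta$, and $\Delta=\delta+\mathbf G_u$.*

This is the limit on which the usual FIC is built. The FIC scores and weights of Claeskens & Hjort (2003) and Hjort & Claeskens (2003) can thus be computed from $(\hat\delta,\hat\Sigma)$. As in the regular case (Kabaila & Leeb, 2006), the usual bias-corrected FMA interval reduces to the full-model interval above.

## 4 Concluding remarks

Under Conditions 1–3, and in the sense of Corollary 1, not knowing a log-concave error density costs nothing to first order, whether or not its Fisher information is finite.

Several restrictions remain. The constant (3) is variational, and we have evaluated it only in the case of Lemma 1(c). We have not shown that the small changes in $n$ and $R$ can be removed for every pair $(n,R)$. The radius $R$ may be unknown, but the smoothness $r$ is used. A nonconstant $\operatorname{var}(Z\mid X)$ is not covered. Finally, it is open whether a computationally efficient estimator can attain the same constant.

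## References

Baraud, Y., and Birgé, L. (2018), "Rho-estimators revisited: general theory and applications," *Ann. Statist.*, 46, 3767–3804.

Bickel, P. J. (1982), "On adaptive estimation," *Ann. Statist.*, 10, 647–671.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005), "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.*, 9, 323–375.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Claeskens, G., and Hjort, N. L. (2003), "The focused information criterion," *J. Amer. Statist. Assoc.*, 98, 900–916.

Compton, S., and Schramm, T. (2026), "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402.

Compton, S., and Valiant, G. (2025), "Attainability of two-point testing rates for finite-sample location estimation," arXiv:2502.05730.

Cuzick, J. (1992), "Efficient estimates in semiparametric additive regression models with unknown error distribution," *Ann. Statist.*, 20, 1129–1136.

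Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024), "Optimal convex M-estimation via score matching," arXiv:2403.16688.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, 59–79.

Hjort, N. L., and Claeskens, G. (2003), "Frequentist model average estimators," *J. Amer. Statist. Assoc.*, 98, 879–899.

Huber, P. J. (1964), "Robust estimation of a location parameter," *Ann. Math. Statist.*, 35, 73–101.

Ibragimov, I. A., and Has'minskii, R. Z. (1981), *Statistical Estimation: Asymptotic Theory*, New York: Springer.

Kabaila, P., and Leeb, H. (2006), "On the large-sample minimal coverage probability of confidence intervals after model selection," *J. Amer. Statist. Assoc.*, 101, 619–629.

Kim, A. K. H., and Samworth, R. J. (2016), "Global rates of convergence in log-concave density estimation," *Ann. Statist.*, 44, 2756–2779.

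Klaassen, C. A. J. (1989), "The asymptotic spread of estimators," *J. Statist. Plann. Inference*, 23, 267–285.

Marton, K. (1986), "A simple proof of the blowing-up lemma," *IEEE Trans. Inform. Theory*, 32, 445–446.

Pensia, A., Jog, V., and Loh, P.-L. (2024), "Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inform. Theory*, 70, 389–414.

Reiß, M., and Selk, L. (2017), "Efficient estimation of functionals in nonparametric boundary models," *Bernoulli*, 23, 1022–1055.

Saumard, A., and Wellner, J. A. (2014), "Log-concavity and strong log-concavity: a review," *Stat. Surv.*, 8, 45–114.

Schick, A. (1986), "On asymptotically efficient estimation in semiparametric models," *Ann. Statist.*, 14, 1139–1151.

Schumaker, L. L. (1981), *Spline Functions: Basic Theory*, New York: Wiley.

Sion, M. (1958), "On general minimax theorems," *Pacific J. Math.*, 8, 171–176.

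Stone, C. J. (1975), "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, 3, 267–284.

Tropp, J. A. (2012), "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 12, 389–434.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Vincent, P. (2011), "A connection between score matching and denoising autoencoders," *Neural Comput.*, 23, 1661–1674.

Wang, Q., and Gao, C. (2026), "Instance-optimal adaptive location estimation via multiscale mid-summaries," arXiv:2609.20749.

Woodroofe, M. (1972), "Maximum likelihood estimation of a translation parameter of a truncated distribution," *Ann. Math. Statist.*, 43, 113–122.

Xu, G., Wang, S., and Huang, J. Z. (2014), "Focused information criterion and model averaging based on weighted composite quantile regression," *Scand. J. Statist.*, 41, 365–381.

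Yu, K., Mammen, E., and Park, B. U. (2011), "Semi-parametric regression: efficiency gains from modeling the nonparametric part," *Bernoulli*, 17, 736–748.

## Appendix: Technical proofs

Throughout, $n$ is large and $c,C$ are positive constants. We write $a\preccurlyeq b$ for $a\le(\log n)^Cb$. Put $\iota=\varphi(h)/h^2$ and $L=\vartheta^{-32}$, and let $P_{f,g}$ be the law of $(X,f(X)+\varepsilon)$. We first collect some elementary and standard facts.

*Hellinger distance and information.* With $\|\cdot\|_P$ the norm of $L^2(P)$,

$$|E_Pu-E_Qu|\le H(P,Q)(\|u\|_P+\|u\|_Q),\qquad \big|\|u\|_P-\|u\|_Q\big|\le\|u\|_\infty H(P,Q). \tag{A.1}$$

Suppose that $(\xi,\Delta)$ is independent of $\varepsilon$. The law of $(\xi,\varepsilon+\Delta)$ is then within squared distance $4E\varphi(\Delta)$ of the product of its marginals. Hence (A.1) gives

$$\operatorname{var}\{E(\xi\mid\varepsilon+\Delta)\}\lesssim\|\xi\|_\infty^2\,E\varphi(\Delta). \tag{A.2}$$

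We also have $H^2(q,q_t)\le t^2I(q)/4$. Since $I$ is convex, conditioning cannot decrease expected Fisher information.

*Log-concavity.* Log-concavity is preserved by products, linear images and weak limits. Translates of a log-concave density have monotone likelihood ratios, and $g(x)\lesssim e^{-c|x|}$ on $\mathcal G$; see Saumard & Wellner (2014).

The function $1-\varphi(t)/2=\int\sqrt{gg_t}$ is therefore even and log-concave. So $\varphi$ is nondecreasing on $[0,\infty)$, and $\varphi(\lambda t)\le2\lambda\varphi(t)$ when $0\le\lambda\le1$ and $\varphi(t)\le1$. Next, $\varphi(t)\le\|g-g_t\|_1\lesssim|t|$, while (A.1) with $u(x)=x$ gives $\varphi(t)\gtrsim t^2$ for bounded $t$. Finally, $\sqrt\varphi$ is subadditive. With $T_0=2mA+1$ and $0\le t\le T_0$, these facts yield

$$t^2\lesssim\varphi(t)\lesssim t,\qquad \varphi(\lambda t)\lesssim\lambda\varphi(t)\ \ (0\le\lambda\le1),\qquad \varphi(\lambda t)\le(1+\lambda)^2\varphi(t)\ \ (\lambda\ge0). \tag{A.3}$$

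In particular, (2) has a unique solution, and

$$\vartheta^{-200}\lesssim J\lesssim n^{1/(r+1)}=o(\sqrt n). \tag{A.4}$$

*Robust estimation.* Consider a finite family $\mathcal Q$ of densities and $k$ independent observations from any law $P$. The $\rho$-estimator $\hat Q\in\mathcal Q$ of Baraud & Birgé (2018) uses only ratios of these densities. For $x\ge1$, with probability at least $1-e^{-x}$,

$$H^2(P,\hat Q)\lesssim\min_{Q\in\mathcal Q}H^2(P,Q)+(\log|\mathcal Q|+x)/k. \tag{A.5}$$

We apply it to families $\{P_{f',g}\}$, whose ratios do not involve $P_X$. Here $f'$ ranges over a uniform $t$-net of a Hölder ball, which has log-cardinality $O(t^{-1/r})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1).

*Splines.* Let $\mathbf U$ and $\boldsymbol\Gamma$ have rows $U_i^T$ and $\Gamma(X_i)^T$. The projection $\mathbf P$ has rank $O(\sqrt n)$, and the splines approximate members of $\mathcal F(A)$ uniformly within $O(n^{-r/2})$ (Schumaker, 1981). Thus

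$$\|(\mathbf I-\mathbf P)\boldsymbol\Gamma\|=o(1). \tag{A.6}$$

LEMMA A.1. *Let $\gamma=1/(2r+3)$ and $0<a\le1$. There is a random function $f^0$ of $x_1$, with $\|f^0\|_r\le a$, that has the following property. Fix $(f,P_X)$ and $k\le2n$, and let $V_i=(f+f^0)(X_i)+\varepsilon_i$. The conditional density $q$ of $V_1$ given $\mathcal D_k$ is almost surely log-concave and absolutely continuous. For $t>0$ and $\Lambda\ge2/h$, its score $s=q'/q$ satisfies*

$$\int(1-e^{-t|s|/2})^2q\le\varphi(t),\qquad E\int s^2\,1(|s|>\Lambda)\,q\lesssim a^{-2}(\Lambda h)^{-\gamma}\iota. \tag{A.7}$$

*In particular, $EI(q)\lesssim a^{-2}\iota$.*

*Proof.* Take a smooth $\Psi:\mathbb R\to[0,1]$ that is supported on $[-1,1]$ and equals one on $[-1/2,1/2]$. Let $\xi_{jl}$ be independent with the log-concave density $\cos^2(\pi x/2)$ on $[-1,1]$, which has finite Fisher information. Put

$$f^0(x)=c\,ah\sum_{j\ge0}2^{-j(r+1)}\sum_{l\in\mathbb Z}\xi_{jl}\Psi(2^jJx_1-l).$$

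Since $hJ^r=1$, level $j$ has norm $O(ca2^{-j})$. So $\|f^0\|_r\le a$ for small $c$.

Given the $X_i$, the vector $(V_1,\dots,V_k)$ has a log-concave density. Hence $q$ is log-concave. Also $q=g*\rho$, where $\rho$ is the conditional law of $(f+f^0)(X_1)$, and so $H^2(q,q_t)\le\varphi(t)$. Moving a distance $t$ from a point $v$, away from the mode, multiplies $q$ by at most $e^{-t|s(v)|}$. Using this on both sides of the mode gives the first inequality in (A.7).

Let $0<t\le h$ and $x=t/h$. Given the $X_i$ and a level $j$, choose $l$ so that the corresponding bump equals one at $X_1$. Increase $\xi_{jl}$ by $2^{j(r+1)}x/(ca)$. For each $i\ge2$, decrease $\varepsilon_i$ by $t$ times the value of the bump at $X_i$. This adds $t$ to $f^0(X_1)$ and leaves $\mathcal D_k$ unchanged. Squared Hellinger distance is subadditive over products and decreases under maps. Therefore

$$EH^2(\rho,\rho_t)\lesssim a^{-2}2^{2j(r+1)}x^2+\frac{n\varphi(t)}{2^jJ}\lesssim a^{-2}\{2^{2j(r+1)}x^2+2^{-j}x\}.$$

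With $2^j\asymp x^{-\gamma}$, the right side is $O(a^{-2}x^{1+\gamma})$.

The positive parts $g^+=(g-2g_t)_+$ and $\rho^+=(\rho-2\rho_t)_+$ have masses $O(\varphi(t))$ and $O(H^2(\rho,\rho_t))$. Since $g^+\le g$,

$$q\le2q_t+g^+*\rho\le4q_t+g^+*\rho^+.$$

Together with (A.3), this gives

$$E\int(q-4q_t)_+\lesssim a^{-2}\varphi(h)\,x^{2+\gamma}. \tag{A.8}$$

The same bound holds for $q_{-t}$.

A jump of $q$ at an endpoint of its support would contribute order $t$ to one of these integrals. By Fatou's lemma there is almost surely no jump, so $q$ is absolutely continuous. Where $s>2/t$ we have $q_t\le e^{-2}q$, and $4e^{-2}<1$. The case $s<-2/t$ is symmetric. Thus the right side of (A.8) also bounds $E\int1(|s|>2/t)\,q$, up to a constant. Integrating this tail bound gives the second inequality in (A.7). The last claim follows on taking $t=h$ and $\Lambda=2/h$. □

**Proof of Lemma 1.** *Parts (a) and (c).* For the upper bound in (a), use the prior of Lemma A.1 with $f=0$ and $a=1/(2A)$. Taking $\Lambda=\lambda/h$ and $t=h/\lambda^2$ in (A.7), with $\lambda\ge2$, gives more precisely

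$$\mathcal I_k(g,R)\le\{1+O(1/\lambda)\}\,4\varphi(t)/t^2+O(\lambda^{-\gamma}\iota).$$

For the lower bound, fix any prior. Compute $\hat f$ from observations $2,\dots,k$ by (A.5), using $g$ and an $h$-net. Then $E\varphi\{\hat f(X_1)-f(X_1)\}\lesssim\varphi(h)$. The marginal density $u$ of $V_1+\sigma N-\hat f(X_1)$ therefore satisfies $H^2(u,g)\lesssim\varphi(h)$, and

$$EI(V_1+\sigma N\mid\mathcal D_k)\ge I(u)\ge\frac{4\{\sqrt{\varphi(\lambda h)}-C\sqrt{\varphi(h)}\}_+^2}{(\lambda h)^2}.$$

Since $\varphi(\lambda h)\gtrsim\lambda\varphi(h)$, a large constant $\lambda$ proves (a). Letting $n\to\infty$ and then $\lambda\to\infty$ in the two displays proves (c).

*Part (b).* Take any prior $\pi$ for radius $R$, and add an independent $f^0$ with $a=\eta$. Let $q$ be as in Lemma A.1, conditional on the draw from $\pi$. Under the new prior, the predictive density is $\bar q=E(q\mid\mathcal D_k)$. Let $\bar q^\sigma$ be its convolution with the law of $\sigma N$. Conditioning on $f^0$ shows that $EI(\bar q^\sigma)$ is at most the value of $EI(V_1+\sigma N\mid\mathcal D_k)$ under $\pi$. By (a), it suffices to prove that $EI(\bar q)\le EI(\bar q^\sigma)+o(\iota)$.

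Put $\Lambda=(h\sigma)^{-1/2}$, $\bar I=EI(q)$ and $\kappa^2=E\int s^21(|s|>\Lambda)q$. Let $\bar s$ be $s$ clipped to $[-\Lambda,\Lambda]$ and extended monotonically to $\mathbb R$ within that range. Define $\psi=E(q\bar s\mid\mathcal D_k)/\bar q$. Then $|\psi|\le\Lambda$, and Jensen's inequality gives

$$\bar I\ge E\int q\psi^2=E\int q(2\psi\bar s-\psi^2)\ge EI(\bar q)-2\kappa\bar I^{1/2}.$$

On the other hand, with $t=\sigma N$, the inequality $y^2\ge2\psi y-\psi^2$ gives

$$EI(\bar q^\sigma)\ge E\int q_t(2\psi s_t-\psi^2).$$

We compare the last two displays for fixed $t$. Write $z=\Lambda|t|$. We have $EH^2(q,q_t)\le t^2\bar I/4$, so (A.1) gives $E\int q_t\psi^2\le(1+z)^2\bar I$. Now make three replacements.

1. Replacing $s_t$ by $\bar s_t$ costs at most $2(1+z)\kappa\bar I^{1/2}$.
2. Replacing $q_t$ by $q$ then costs $O\{z(1+z)\bar I\}$, by (A.1) and the bound $|2\psi\bar s_t-\psi^2|\le3\Lambda|\psi|$.
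3. Replacing $\bar s_t$ by $\bar s$ costs $O[\{z(1+z)\}^{1/2}\bar I]$. Indeed, $\bar s_t-\bar s$ has one sign, so (A.1) gives
$$E\int q(\bar s_t-\bar s)^2\le2\Lambda\Big|E\int(q_{-t}-q)\bar s\Big|\lesssim z(1+z)\bar I.$$

Averaging over $N$ and applying Lemma A.1, we obtain

$$EI(\bar q)-EI(\bar q^\sigma)\lesssim\kappa\bar I^{1/2}+(\Lambda\sigma)^{1/2}\bar I\lesssim\eta^{-2}(\sigma/h)^{\gamma/4}\iota=o(\iota).\qquad\square$$

**Proof of Theorem 1.** We use a truncated form of the van Trees argument; compare Klaassen (1989) and Gill & Levit (1995). Put $\mathbf a=\Sigma^{-1}\mathbf c/(\mathbf c^T\Sigma^{-1}\mathbf c)^{1/2}$, so that $\mathbf a^T\Sigma\mathbf a=1$.

Draw $(\bar f,P_X)$ from a prior that attains $\mathcal I_n(g,R-\eta)$ within a factor $1+1/n$. Independently, draw $t$ from a density $\lambda$ supported on $[-c\eta,c\eta]$ with $I(\lambda)\lesssim\eta^{-2}$. Set $\beta=t\mathbf a$ and $f=\bar f-t\mathbf a^T\Gamma$. For small $c$, these parameters lie in $\Theta(R)$. Moreover,

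$$Y_i=V_i+t\,\mathbf a^TU_i,\qquad V_i=\bar f(X_i)+\varepsilon_i.$$

Let $u$ be the joint density of the $V_i$ given the $X_i$. By exchangeability, all coordinates have the same finite expected Fisher information. So $\sqrt u$ has square-integrable weak derivatives. The joint density of $t$ and the data thus has score

$$\dot\ell=(\lambda'/\lambda)(t)-\sum_i\mathbf a^TU_i\,\partial_i\log u(V_1,\dots,V_n).$$

Given all the $(X_i,V_i)$, the variables $\mathbf a^TU_i$ are independent with mean zero and variance one. Since $\mathcal I_n\gtrsim1$,

$$\mathcal J:=E\dot\ell^2\le\{1+o(1)\}\,n\mathcal I_n(g,R-\eta).$$

The error $e=e(\tilde\beta)$ is a statistic minus $t$. Let $\chi$ clip its argument at $\pm(M/\mathcal J)^{1/2}$. Integration by parts in $t$ gives $E\chi'(e)=E\chi(e)\dot\ell$. With $x=E\min(M,\mathcal Je^2)$, the Markov and Cauchy–Schwarz inequalities yield

$$1-x/M\le E\chi'(e)\le\sqrt x.$$

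Hence $x\ge(1-1/M)^2$, which proves (4). □

The next five lemmas prepare the proof of Theorem 2. For a Markov kernel $T$ on $\mathbb R$, we write $T(y)$ for a draw from it and $Tq$ for the image of a density $q$.

LEMMA A.2. *For any function $v:\mathcal G\to[0,1]$, there is a list of at most $e^L$ pairs $(T,\tilde g)$, with $T$ a Markov kernel and $\tilde g\in\mathcal G$, such that every $g\in\mathcal G$ has a matching pair. This means that $v(\tilde g)\ge v(g)-n^{-2}$ and that, for $|t|\le T_0$,*

$$H^2(Tg_t,\tilde g_t)\lesssim\vartheta^6\varphi(t)+n^{-2},\qquad H^2(\tilde g,\tilde g_t)+n^{-2}\asymp\varphi(t)+n^{-2}. \tag{A.9}$$

*Proof.* Put $\zeta=\vartheta^6$. Let $\mathcal T$ consist of zero and the points $\pm T_0(1+\zeta)^{-j}$, $j\ge0$, of modulus at least $n^{-2}$. Then $|\mathcal T|\preccurlyeq\zeta^{-1}$.

For $s,t\in\mathcal T$, the function $\ell_{ts}=\log(g_t/g_s)$ is monotone where it is defined. Consider the levels $\pm n^{-1}(1+\zeta^2)^j$, $j\geq0$, up to the first that exceeds $4\log n$ in modulus. Cut the line wherever some $\ell_{ts}$ crosses one of these levels, and at the endpoints of the supports of the $g_t$. The number of cells is $\preccurlyeq\zeta^{-4}$, and in particular less than $n$. By adding empty cells we make this number the same for all $g$.

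Write $G_t(B)=\int_Bg_t$, and call $t$ active in the cell $B$ if $G_t(B)>n^{-4}$. Let $s=s(B)$ be an active point of smallest modulus, and let $Q_B=G_s(\cdot\mid B)$. If no point is active, let $Q_B$ be any fixed law with a density.

Suppose that $t$ is active in $B$. As $s$ is also active, $|\ell_{ts}|$ cannot exceed $4\log n$ throughout $B$. So on $B$ we have $|\ell_{ts}|\lesssim\log n$, and the oscillation of $\ell_{ts}$ is at most $2/n+\zeta^2\inf_B|\ell_{ts}|$. This oscillation bounds the log-likelihood ratio of the two conditional laws. Since $g_t\min(1,\ell_{ts}^2)\lesssim(\sqrt{g_t}-\sqrt{g_s})^2$,

$$G_t(B)\,H^2\{G_t(\cdot\mid B),Q_B\}\lesssim n^{-2}G_t(B)+\zeta^4(\log n)^2\int_B(\sqrt{g_t}-\sqrt{g_s})^2.$$

Sum over the cells, grouping them by $s$. Because $|s|\le|t|$, the integrals in each group total at most $\varphi(t-s)\le4\varphi(t)$. The cells in which $t$ is inactive have total mass at most $n^{-3}$. By the convexity of $H^2$,

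$$H^2\Big(\sum_BG_t(B)Q_B,\ g_t\Big)\lesssim\zeta\varphi(t)+n^{-2},\qquad t\in\mathcal T. \tag{A.10}$$

Define the *type* of $g$ as the array of numbers $G_t(B)$ and $\varphi(t)$, rounded to multiples of $n^{-4}$, with the cells ordered from left to right. In each type choose a representative $\tilde g$ that maximizes $v$ to within $n^{-2}$.

Round the cut points of $g$ to the grid $n^{-4}\mathbb Z\cap[-n,n]$. This changes each cell probability by $O(n^{-4})$. Let $T$ find the index of the rounded cell containing its input, and then draw from the law $Q_B$ that has this index for $\tilde g$. The pair $(T,\tilde g)$ is determined by the type and the rounded cut points. So the logarithm of the number of pairs is $\preccurlyeq\zeta^{-5}$, and hence at most $L$.

For $t\in\mathcal T$, the law $Tg_t$ is within $O(n^{-3})$ in total variation of the mixture in (A.10) for $\tilde g$. This proves (A.9) on $\mathcal T$. Any other $t$ is within $\zeta|t|+2n^{-2}$ of $\mathcal T$, and (A.3) and the triangle inequality complete the proof. □

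LEMMA A.3. *Suppose that we observe at least $n/(\log n)^2$ independent copies of a pair $(X,V)$ whose law is within squared Hellinger distance $O(\varphi(h))$ of $P_{f,g}$. From each pair $(T,\tilde g)$ in the list one can compute $\hat f\in\mathcal F(A)$ so that, for a matching pair,*

$$E_X\varphi\{\hat f(X)-f(X)\}\preccurlyeq\varphi(h)\quad\text{with probability }1-O(1/n). \tag{A.11}$$

*Proof.* Split the data into a constant number $j_0$ of equal parts, where $\vartheta^{6j_0}\le1/n$. Start from $\hat f_0=0$, and put $e_j=E_X\varphi(\hat f_j-f)$.

Given $\hat f_j$, replace each response in the next part by $\hat f_j(X)+T\{V-\hat f_j(X)\}$. For a matching pair, (A.9) shows that the new law is within squared distance $O\{\vartheta^6e_j+\varphi(h)\}$ of $P_{f,\tilde g}$.

Obtain $\hat f_{j+1}$ from (A.5), using $\tilde g$ and an $h_n(\tilde g)$-net of $\mathcal F(A)$. By (A.9), $h_n(\tilde g)\asymp h$. Hence $e_{j+1}\lesssim\vartheta^6e_j+(\log n)^2\varphi(h)$ with probability at least $1-1/n$. Take $\hat f=\hat f_{j_0}$. □

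LEMMA A.4. *From $\lfloor\eta n\rfloor$ observations one can compute $\hat h$ and $b$ such that, with probability tending to one,*

$$h/2\le\hat h\preccurlyeq h,\qquad \|b-\beta\|\le\vartheta^{-17}hJ^{-1/2}. \tag{A.12}$$

*Proof.* For a distribution function $F$, let $\omega(F,t)=\sup_y\{\sqrt{F(y)}-\sqrt{F(y-t)}\}$. This is nondecreasing and subadditive in $t$. Replacing $F$ by $\tilde F$ changes it by at most $2\|\sqrt F-\sqrt{\tilde F}\|_\infty\le2H(F,\tilde F)$. If $G_\pm$ is the law of $\pm\varepsilon$, then

$$\max_\pm\omega(G_\pm,t)^2\gtrsim\varphi(t)/\log n,\qquad 1/n\le t\le1. \tag{A.13}$$

This is the thresholding argument of Pensia et al. (2024), as used by Compton & Valiant (2025), and we recall it. Let $w=(1-\sqrt{g_t/g})_+$, which is nonincreasing on the support of $g$. After a reflection if necessary,

$$\varphi(t)/2\le Ew(\varepsilon)^2\le\varphi(t)/4+\log\{4/\varphi(t)\}\sup_zz^2P\{w(\varepsilon)>z\}.$$

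The event $w(\varepsilon)>z$ has the form $\varepsilon\le y$ almost surely, and $g_t\le(1-z)^2g$ to the left of $y$. This gives (A.13).

Let $\mathcal B=n^{-2}\mathbb Z^p\cap\{\|b\|\le A+1\}$, and let $b_0\in\mathcal B$ be nearest to $\beta$. On half of the observations, apply Lemma A.3 to $(X,Y-Z^Tb)$ for every $b\in\mathcal B$ and every pair in the list for $v=0$. This gives a family $\Phi$ with $\log|\Phi|\lesssim L$. We condition on this half, and on the event that $\Phi$ contains a function satisfying (A.11), which we call good.

The other half has $k\asymp\eta n$ observations. For each $b\in\mathcal B$, each $\hat f\in\Phi$ and each sign, form the residuals $e_i=\pm\{Y_i-Z_i^Tb-\hat f(X_i)\}$. Let $F$ and $\hat F$ be their true and empirical distribution functions. The bounds below hold simultaneously with probability tending to one.

*The scale.* The relative deviation inequality for half-lines (Boucheron et al., 2005, Theorem 5.1) and a union bound give

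$$\|\sqrt{\hat F}-\sqrt F\|_\infty^2\lesssim L/k=o(\varphi(h)).$$

Let $\hat h$ be the smallest $t=2^{-j}\ge1/n$ for which some $\hat F$ has $n\,\omega(\hat F,t)^2\ge t^{-1/r}$. We always have $\omega(F,t)^2\le\varphi(t)$, so $\hat h\ge h/2$. For $b_0$ and the good $\hat f$, we have $H^2(F,G_\pm)\preccurlyeq\varphi(h)$. By (A.3) and (A.13), the defining inequality then holds when $t\asymp h(\log n)^C$ with $C$ large. So $\hat h\preccurlyeq h$.

*The slope.* By (A.6) and its analogue for $f$, least squares on $\mathbf Z^*$ estimates $\beta$ within $O_p(k^{-1/2})$. Among the points of $\mathcal B$ within $n^{-1/4}$ of that estimate, choose one that minimizes

$$Q(b)=\max_{\hat f,\pm,y}\frac{\|\mathbf Z^{*T}\mathbf w\|}{1+\|\mathbf w\|},\qquad \mathbf w=\{1(e_i\le y)\}_{i\le k}.$$

For a given $b$, put $D=\beta-b$ and $d=\|D\|$. Conditionally on all the pairs $(X_i,Y_i-Z_i^Tb)$, the vectors $\mathbf w$ are fixed and the $U_i$ are independent. Let $\bar{\mathbf U}$ be the matrix of their conditional means. Hoeffding's inequality and a union bound give

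$$\|(\mathbf U-\bar{\mathbf U})^T\mathbf w\|+\|(\mathbf U-\bar{\mathbf U})^T\mathbf P\mathbf w\|\lesssim\sqrt L\,\|\mathbf w\|.$$

Given only the $X_i$, the rows of $\bar{\mathbf U}$ are independent, centred and bounded. By (A.2), their second moments are $O(\varphi(d))$. At $b_0$ this gives $\|\bar{\mathbf U}\|=o_p(1)$, and hence $Q(b_0)\lesssim\sqrt L$.

A convex Lipschitz function of bounded independent variables has a sub-Gaussian upper tail (Boucheron et al., 2013, Theorem 6.10). Applying this column by column gives $\|\mathbf P\bar{\mathbf U}\|\lesssim n^{1/4}\sqrt{\varphi(d)}+\sqrt{\log n}$ for all $b$. Consequently,

$$Q(b)\ge\max_{\mathbf w}\frac{\|\mathbf U^T\mathbf w\|}{1+\|\mathbf w\|}-C\{\sqrt L+n^{1/4}\sqrt{\varphi(d)}\}. \tag{A.14}$$

Now let $\vartheta^{-17}hJ^{-1/2}\le d\le2n^{-1/4}$, and use the good $\hat f$. Write the residual as $e=e^0+du$, where $u=\pm D^TU/d$. The law $F_0$ of $e^0$ satisfies $H^2(F_0,G_\pm)\preccurlyeq\varphi(h\vee d)$. Choose the sign by (A.13) at $t=(h\vee d)(\log n)^C$. For large $C$, this gives $\omega(F_0,t)^2\ge\varphi(h\vee d)$.

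By Condition 2, there is $c>0$ with $P(u\ge c\mid X)\ge c$. Put $\omega_0=\omega(F_0,cd)$. Subadditivity gives

$$\{d/(h\vee d)\}\sqrt{\varphi(h\vee d)}\preccurlyeq\omega_0,\qquad\text{and so}\qquad\vartheta^{-17}\preccurlyeq\sqrt k\,\omega_0. \tag{A.15}$$

Choose $y$ with $\sqrt{F_0(y)}-\sqrt{F_0(y-cd)}\ge\omega_0/2$. Given $X$, the variable $u$ is centred and independent of $e^0$. Moreover, $u\{1(e^0\le y)-1(e\le y)\}\ge0$. Therefore

$$-E\{u\,1(e\le y)\}\ge c^2\{F_0(y)-F_0(y-cd)\}\gtrsim\omega_0\sqrt{F_0(y)}.$$

Subadditivity and the bound $\sqrt{F_0(y)}\ge\omega_0/2$ also give $P(e\le y)\le F_0(y+2Ad)\lesssim F_0(y)$. By Bernstein's inequality and a union bound over $b$, the maximum in (A.14) is at least a constant multiple of $\sqrt k\,\omega_0$.

By (A.15), this is of larger order than $\sqrt L=\vartheta^{-16}$. It is also of larger order than $n^{1/4}\sqrt{\varphi(d)}$: use (A.15) when $d\ge h$ and (A.4) when $d<h$. Thus $Q(b)>Q(b_0)$ for all such $b$. □

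Let $\nu$ be the product of the uniform law on $[0,1]^m$ and the Cauchy law. A *random edit* of a sample treats its points independently. Each point is deleted with probability $\eta$, replaced by a draw from $\nu$ with probability $1/n$, and otherwise kept. The edit returns the first $n'-1$ resulting points. The proof of the next lemma combines rejection sampling with the entropy method of Marton (1986).

LEMMA A.5. *Let $\tilde P=P_{f,\tilde g}$ with $\tilde g\in\mathcal G$, and let $\mathcal A$ satisfy $\tilde P^{\,n'-1}(\mathcal A)\ge n^{-2}$. Draw a sample, of size between $n'/(1-2\eta)$ and $n$, from a law $P^*$ that has a density and satisfies $H^2(P^*,\tilde P)\le\epsilon$. With probability $1-O(\eta^2)$, the sample is such that a random edit of it lies in $\mathcal A$ with probability at least $\exp\{-(\log n)^C(1+n\epsilon)\}$.*

*Proof.* Let $p^*$ and $\tilde p$ be the densities with respect to $\nu$, and note that $\tilde p\lesssim1$. We define a guided edit whose output follows $Q=\tilde P^{\,n'-1}(\cdot\mid\mathcal A)$.

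At each step, let $q$ be the density under $Q$ of the next output given the earlier outputs. Once the output is complete, let $q=\tilde p$. Put

$$\alpha=\min\{1,(1-\eta)q/p^*\},\qquad u=\{(1-\eta)q-p^*\}_+,\qquad w=\int u\,d\nu.$$

Keep the current point $x$ with probability $\alpha(x)$. If it is not kept, delete it with probability $\eta/(\eta+w)$, and otherwise replace it by a draw from $u/w$. Since $E(1-\alpha)=\eta+w$, each step produces an output with probability $1-\eta$, and that output has density $q$. By Hoeffding's inequality, the guided edit returns a member of $\mathcal A$ with probability at least $1-1/n$.

We bound the Kullback–Leibler divergence of a guided step from a random step, averaged over $x$. Since $|\alpha-(1-\eta)|\lesssim|\sqrt{q/p^*}-1|$, the chi-squared bound shows that the decision to keep contributes $O[\eta^{-1}\{H^2(q,p^*)+n^{-2}\}]$. The remaining decision contributes at most

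$$n^{-1}+\int u\log(2nu)\,d\nu\le n^{-1}+Cw\log n+2\,\mathrm{KL}(q,\tilde p).$$

Here we used $u\le q$, and $z\log z\le2(z\log z-z+1)$ for $z=q/\tilde p\ge e^2$. Furthermore,

$$w\le4\eta^{-2}H^2(q,p^*),\qquad H^2(q,p^*)\le2\,\mathrm{KL}(q,\tilde p)+2\epsilon.$$

Each output takes $1/(1-\eta)$ steps on average. By the chain rule, the expected sum of $\mathrm{KL}(q,\tilde p)$ over all steps is at most $(1-\eta)^{-1}\log n^2$.

It follows that the divergence $\mathcal K$ between the two edits, conditional on the sample, has mean $\preccurlyeq1+n\epsilon$. By Markov's inequality, outside an event of probability $O(\eta^2)$, we have $\mathcal K\preccurlyeq1+n\epsilon$ and the guided edit succeeds with conditional probability at least $1/2$. If $\pi_0$ is the conditional success probability of the random edit, data processing gives $\frac12\log(1/\pi_0)-\log2\le\mathcal K$. □

From now on we condition on the pilot sample and assume (A.12). Put $D=\beta-b$ and $d=\|D\|$. By (A.3) and (A.4),

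$$\vartheta h/2\le\sigma\le\vartheta^{1/2}h,\qquad \varphi(d)\lesssim\vartheta^{83}\varphi(h),\qquad d/\sigma\lesssim\vartheta^{82},\qquad Jd^2/\sigma^2\lesssim\vartheta^{-36}. \tag{A.16}$$

Write $\|\cdot\|_2$ for the $L^2$ norm under the law of $(X,W)$, and let $\theta^\circ=E(S\mid X,W)$. By (A.2),

$$E(\theta^\circ\mid X)=0,\qquad E(\theta^{\circ2}\mid X)\lesssim\varphi(h),\qquad\mathcal V(\theta)\le2\|\theta\|_2\|\theta^\circ\|_2-\|\theta\|_2^2. \tag{A.17}$$

LEMMA A.6. *Step 3 can be carried out so that, for each $k$, with probability $1-O(\eta^2)$,*

$$\mathcal V(\theta_k)\ge\{1-o(1)\}\,\sigma^2\mathcal I_{n'}(g,R+2\eta)\gtrsim\vartheta^2\varphi(h),\qquad \|\theta_k\|_2^2\lesssim\varphi(h).$$

*Proof.* *A rule for a known density.* Consider the setting of (3), with error density $\tilde g$, radius $\bar R$ and sample size $n'$. Put $\tilde W=V_1+\sigma N$. The score of the conditional density of $\tilde W$ is $-E(S\mid\mathcal D_{n'},\tilde W)/\sigma$. Hence, for each prior,

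$$\sigma^2EI(\tilde W\mid\mathcal D_{n'})=\max_{\mathsf a}E(2S\mathsf a-\mathsf a^2),$$

where $\mathsf a$ ranges over functions of $(\mathcal D_{n'},\tilde W)$ with values in $[-1,1]$.

These functions form a convex, weak-star compact subset of $L^\infty$. The payoff is concave and upper semicontinuous in $\mathsf a$, and linear in finitely supported priors. By the minimax theorem (Sion, 1958), one rule has payoff at least $\sigma^2\mathcal I^\sigma_{n'}(\tilde g,\bar R)$ for every $(f,P_X)\in\mathcal F(\bar R)\times\mathcal P$. We fix a Borel version of it. It maps $n'-1$ training points to a function $\tilde\theta(x,w)$.

*The procedure.* Among the folds other than $k$, reserve one for Lemma A.3 and one for validation. The remaining $K-3$ folds contain at least $(1-5\eta)n\ge n'/(1-2\eta)$ points.

For each $\bar R\in\eta\mathbb Z\cap[1/A,A+\eta]$, take the list of Lemma A.2 with $v(g)=\sigma^2\mathcal I^\sigma_{n'}(g,\bar R)$. For each pair $(T,\tilde g)$ in it, do the following.

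1. Compute $\hat f$ from the first reserved fold.
2. In the $K-3$ folds, replace $V^b$ by $\hat f(X)+T\{V^b-\hat f(X)\}$.
3. Make $\lceil\exp(\vartheta^5\hat h^{-1/r})\rceil$ independent random edits of these data, discarding any that are too short.
4. Apply the rule for $(\tilde g,\bar R)$ to each edit. From its output $\tilde\theta$, form the candidate $\theta(x,w)=E_T\,\tilde\theta[x,\hat f(x)+T\{w-\hat f(x)\}]$.

Add the candidate $\theta=0$. Let $\theta_k$ be the candidate with the largest empirical gain on the validation fold.

*Existence of a good candidate.* Take $\bar R\in[R,R+\eta]$ and a matching pair, and assume (A.11). By (A.9) and (A.16), the law of the transformed data is within squared distance $\epsilon\preccurlyeq\vartheta^6\varphi(h)$ of $P_{f,\tilde g}$.

The same bound holds for the distance between the laws of

$$\big(X,\ \hat f(X)+T\{W-\hat f(X)\},\ S\big)\qquad\text{and}\qquad\big(X,\ f(X)+\tilde\varepsilon+\sigma N,\ S\big),\quad\tilde\varepsilon\sim\tilde g.$$

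To see this, condition on $(X,N)$, apply (A.9), and use $E\varphi(\sigma N)\lesssim\varphi(h)$ and $P(\sigma|N|>1)\le n^{-2}$. Call the second law ideal.

Let $\mathcal A$ be the set of training samples for which $\tilde\theta$ has ideal gain at least $v(\tilde g)-n^{-2}$. A gain is at most one, and its mean under $P_{f,\tilde g}^{\,n'-1}$ is at least $v(\tilde g)$. So $\mathcal A$ has probability at least $n^{-2}$.

Since $1+n\epsilon\preccurlyeq\vartheta^6J$ and $J\preccurlyeq\hat h^{-1/r}$, Lemma A.5 shows that some edit lies in $\mathcal A$ with probability $1-O(\eta^2)$. Its output $\tilde\theta$ has positive ideal gain. By the analogue of (A.17) for $\tilde g$, its ideal squared norm is $O(\varphi(h))$. By (A.1) and Jensen's inequality, the corresponding candidate satisfies

$$\mathcal V(\theta)\ge v(g)-2n^{-2}-C\{\sqrt{\epsilon\varphi(h)}+\epsilon\}=v(g)-o\{\vartheta^2\varphi(h)\}.$$

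By Lemma 1(a), $v(g)\gtrsim\vartheta^2\varphi(h)$. So this gain is positive, and (A.17) gives $\|\theta\|_2^2\lesssim\varphi(h)$.

*Validation.* The logarithm of the number of candidates is $O(\vartheta^5J)$. By Bernstein's inequality, with probability $1-O(1/n)$, every empirical gain is within $C(\|\theta\|_2\sqrt x+x)$ of $\mathcal V(\theta)$, where $x\preccurlyeq\vartheta^5\varphi(h)$.

The winner has nonnegative empirical gain, so (A.17) gives $\|\theta_k\|_2^2\lesssim\varphi(h)$. Selection therefore loses at most $C\sqrt{x\varphi(h)}=o\{\vartheta^2\varphi(h)\}$ in gain. Thus $\mathcal V(\theta_k)\ge\{1-o(1)\}v(g)$, and Lemma 1(b) finishes the proof. □

**Proof of Theorem 2.** Since $K\eta^2\to0$, the conclusions of Lemma A.6 hold for all folds with probability tending to one. Put $a_k=E(S\theta_k)=E(\theta^\circ\theta_k)$, where the expectations are over a new observation, and put $a=n_1\sum_ka_k$. Then $\vartheta^2J\lesssim a\lesssim J$.

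*The standard error.* Let $\boldsymbol\theta^\circ$ be the vector of values of $\theta^\circ$. Computing second moments within each fold, conditionally on the other folds, gives

$$\mathbf S^T\boldsymbol\theta-a,\qquad \boldsymbol\theta^{\circ T}\boldsymbol\theta-a,\qquad \|\boldsymbol\theta\|^2-n_1\sum_k\|\theta_k\|_2^2\quad=\ O_p(K\sqrt J)=o_p(\vartheta^2J). \tag{A.18}$$

Consequently,

$$\frac{\sigma^2}{\hat\tau^2}\ge\frac{(\mathbf S^T\boldsymbol\theta)^2}{\|\boldsymbol\theta\|^2}\ge2\mathbf S^T\boldsymbol\theta-\|\boldsymbol\theta\|^2\ge\{1-o_p(1)\}\,n\sigma^2\mathcal I_{n'}(g,R+2\eta).$$

This is the first claim of (b).

By (A.17) and (A.4), $\|\mathbf P\boldsymbol\theta^\circ\|^2=O_p\{\sqrt n\varphi(h)\}=o_p(1)$. Both $\|\boldsymbol\theta^\circ\|$ and $\|\boldsymbol\theta\|$ are $O_p(\sqrt J)$. So $\boldsymbol\theta^{\circ T}\boldsymbol\theta^*=a\{1+o_p(1)\}$, and the Cauchy–Schwarz inequality yields

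$$\vartheta^2\sqrt J=O_p(\|\boldsymbol\theta^*\|). \tag{A.19}$$

*The expansion.* Let $\mathcal W$ be generated by the pilot sample, the auxiliary random numbers and all the triples $(X_i,V_i^b,N_i)$. Then $\boldsymbol\theta$ and $\hat\tau$ are $\mathcal W$-measurable. Given $\mathcal W$, the $U_i$ are independent. Their conditional means $\bar U_i$ and covariances $\Sigma_i$ depend only on $(X_i,V_i^b)$. By (A.2),

$$E(\|\bar U_i\|^2+\|\Sigma_i-\Sigma\|^2\mid X_i)\lesssim\varphi(d). \tag{A.20}$$

Decompose

$$\mathbf Z^{*T}\boldsymbol\theta=(\mathbf U-\bar{\mathbf U})^T\boldsymbol\theta^*+\bar{\mathbf U}^T\boldsymbol\theta-(\mathbf P\bar{\mathbf U})^T\boldsymbol\theta+\boldsymbol\Gamma^T\boldsymbol\theta^*.$$

The last term is $o(\|\boldsymbol\theta^*\|)$ by (A.6). The third is $o_p(\vartheta^2\sqrt J)$, because $\|\mathbf P\bar{\mathbf U}\|^2=O_p\{\sqrt n\varphi(d)\}=O_p(\vartheta^{83})$. Arguing fold by fold with (A.20), the second term equals

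$$n_1\sum_kE(U\theta_k)+O_p\{K\sqrt{n\varphi(d)}\},$$

and this remainder is also $o_p(\vartheta^2\sqrt J)$.

To evaluate $E(U\theta_k)$, put $\psi(x,t)=E\,\theta_k\{x,f(x)+t+\varepsilon+\sigma N\}$, and let primes denote derivatives in $t$. Differentiating the Laplace density gives

$$E(U\theta_k)=E\{U\psi(X,D^TZ)\},\qquad a_k=\sigma E\psi'(X,D^TZ),$$

$$\sigma^2\psi''(x,t)=\psi(x,t)-E\,\theta_k\{x,f(x)+t+\varepsilon\}.$$

For $|t|\le Ad$, the two laws in the last display and the law of $W$ given $X=x$ are within Hellinger distance $O(\sqrt{\varphi(h)})$ of each other. So (A.1) and Lemma A.6 give

$$E\sup_{|t|\le Ad}|\psi''(X,t)|\lesssim\varphi(h)/\sigma^2.$$

Now expand $\psi$ at $t=0$, and use $E(U\mid X)=0$ and $E(UZ^T\mid X)=\Sigma$. This gives

$$E(U\theta_k)=\Sigma D\,a_k/\sigma+O\{d^2\varphi(h)/\sigma^2\}.$$

By (A.16) and (A.4), these remainders contribute $O(\vartheta^{-36})=o(\vartheta^2\sqrt J)$ in total.

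Next, $\mathbf U^T\mathbf P\mathbf U=O_p(\sqrt n)$, so (A.6) gives $\hat\Sigma-\Sigma=O_p(n^{-1/2})$. By (A.18), replacing $\Sigma Da/\sigma$ by $\hat\Sigma D\,\mathbf S^T\boldsymbol\theta/\sigma$ costs $O_p(K\sqrt J\,d/\sigma)=o_p(\vartheta^2\sqrt J)$. Substituting into (6) and using (A.19), we arrive at

$$\frac{\hat\beta-\beta}{\hat\tau}=\hat\Sigma^{-1}\sum_i\frac{\theta_i^*}{\|\boldsymbol\theta^*\|}(U_i-\bar U_i)+o_p(1). \tag{A.21}$$

*The normal limit.* Since the design density is bounded below, every additive spline $u$ satisfies $\|u\|_\infty^2\lesssim\sqrt n\,Eu(X)^2$. By the matrix Chernoff inequality (Tropp, 2012), with probability tending to one, the empirical mean of $u^2$ is at least $Eu(X)^2/2$ for all such $u$. Hence $\max_i\mathbf P_{ii}=O_p(n^{-1/2})$, and

$$\|\boldsymbol\theta^*\|_\infty\le1+\max_i\mathbf P_{ii}^{1/2}\|\boldsymbol\theta\|=O_p(1).$$

Given $\mathcal W$, the summands in (A.21) are thus independent, centred and uniformly $o_p(1)$. Their total covariance differs from $\Sigma$ by at most

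$$\frac{\|\boldsymbol\theta^*\|_\infty}{\|\boldsymbol\theta^*\|}\Big(\sum_i\|\Sigma_i-\Sigma\|^2\Big)^{1/2}=O_p\Big\{\frac{\sqrt{n\varphi(d)}}{\vartheta^2\sqrt J}\Big\}=o_p(1).$$

Lindeberg's theorem, applied conditionally, proves (a). In particular, $e(\hat\beta)/\hat\tau\xrightarrow{d}N(0,1)$. The loss in (5) is bounded, so the bound on $\hat\tau$ gives (5). Every estimate above is uniform under Conditions 1–3. □

**Proof of Corollary 1.** For (a), apply Theorem 1 with sample size $n'$ and radius $R+4\eta$. Then use $n'\le n$, $1/\log n'\le2\eta$ and the monotonicity of (3) in the radius.

For (b), let $\bar\iota$ be the value of $\iota$ at sample size $\bar n$, and put $u(k,R)=\log\{\mathcal I_k(g,R)/\bar\iota\}$. By Lemma 1(a), $u$ is uniformly bounded on the relevant range. The map $n\mapsto n'$ has increments zero or one, and $n'/n\to1$. So the laws of $(n,R-\eta)$ and $(n',R+2\eta)$ are both within $o(1)$ in total variation of the law of $(n,R)$. The difference $u(n,R-\eta)-u(n',R+2\eta)$ therefore has mean $o(1)$. It is nonnegative by monotonicity, and so it tends to zero in probability. □

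**Proof of Corollary 2.** The coverage statement follows from Theorem 2(a). The matrix $\hat{\mathbf H}_{\mathcal S}\hat\Sigma-\mathbf I$ annihilates vectors supported on $\mathcal S$. Hence

$$\frac{\hat\mu_{\mathcal S}-\mu}{\hat\tau}=\frac{\mathbf c^T(\hat\beta-\beta)}{\hat\tau}+\mathbf c^T(\hat{\mathbf H}_{\mathcal S}\hat\Sigma-\mathbf I)\begin{pmatrix}0\\ \hat\delta\end{pmatrix}.$$

Since $\beta_u/\hat\tau$ is $\mathcal W$-measurable, Theorem 2(a) shows that $\{(\hat\beta-\beta)/\hat\tau,\ \beta_u/\hat\tau\}$ converges in distribution to the independent pair $(\mathbf G,\delta)$. The limit $\Delta$ has a density, so the continuous mapping theorem applies. □
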